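# Generalized Hamming Weight Bounds for Linear Insertion-Deletion Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly the $r$-th generalized Hamming weight $d_r$ of a linear code restricts its insdel distance. The published bound $\max\{2(d_r-2r+2),2\}$ turns out to be false. We replace it by $\max\{2d_r-3r+2,\ d_r-r+1\}$, rounded up to an even integer. The new bound holds for every finite field and every coordinate ordering, and for all $r$ and $d_r$ it is attained by sufficiently long codes over sufficiently large fields. We also prove that $d_r\ge n-\sqrt{n^2-2rn}-o(n)$ for linear codes of length $n$ whose insdel distances tend to infinity. Over every finite field this curve is approached, for all $r$ at once, by asymptotically good insdel codes of rate close to $1/2$.

## I. Introduction

Codes correcting insertions and deletions go back to Levenshtein [9]. Over large alphabets, nonlinear codes can approach the Singleton bound for these errors [7]. Linear codes cannot, and it is a basic problem to understand how their Hamming-metric parameters limit them. These parameters do not change when the coordinates are permuted, so the resulting bounds hold for every coordinate ordering.

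Let $\mathbf C$ be a linear $[n,k]_q$ code. The support of a subcode is the set of positions where at least one of its words is nonzero. The $r$-th generalized Hamming weight $d_r$ is the least support size of an $r$-dimensional subcode [15]. Thus $d_1$ is the minimum Hamming distance $d_H$. The sequence $d_1,\dots,d_k$ is the weight hierarchy.

A *matching* is a set of pairs of positions $(i_1,j_1),\dots,(i_l,j_l)$ with $i_1<\dots<i_l$ and $j_1<\dots<j_l$. Its *loss* is $n-l$. Two words $x,y$ *agree* on it if $x_i=y_j$ for each of its pairs. The insdel distance of $x$ and $y$ is twice the least loss of a matching on which they agree, and $d_{insdel}$ is the minimum of this distance over distinct codewords. A family of codes is asymptotically good if $k/n$ and $d_{insdel}/n$ are bounded away from zero.

A pair $(i,j)$ is *diagonal* if $i=j$. Its *shift* $j-i$ is the number of unmatched positions of $y$ before $j$ minus the number of unmatched positions of $x$ before $i$. In particular $|j-i|$ is at most the loss.

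Diagonal matchings give the direct bound $d_{insdel}\le 2d_H$. Abdel-Ghaffar, Ferreira and Cheng [1] showed that a linear code of rate above $1/2$ has $d_{insdel}=2$. From this, Cheng, Guruswami, Haeupler and Li [4] derived the half-Singleton bound
$$d_{insdel}\le\max\{2(n-2k+2),2\}.$$
Both bounds were refined in [8]. The half-Singleton bound is attained by Reed-Solomon codes over large fields [5] and approached by algebraic-geometric codes over fields of constant size [14]. The best ordering of a fixed code was recently studied in [10].

The bound connecting insdel distance with the weight hierarchy is due to Chen [3, Corollary 2.4], who stated that
$$d_{insdel}\le\max\{2(d_r-2r+2),2\}\qquad(1\le r\le k)\tag{1}$$
and asked whether this is tight. The argument applies the half-Singleton bound to a subcode as though its length were $d_r$. But the subcode has $n-d_r$ further positions, where all its words vanish. These positions are invisible in the Hamming metric, yet they help synchronization. Indeed, the explicit codes of [4] are obtained by inserting zeros, and that construction already conflicts with (1) when it starts from a good code of rate above $1/2$. As far as we know, the conflict has not been pointed out. It raises the question of this paper: *how much insdel distance can the zero positions of a subcode supply?*

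When the length and the field are unrestricted, we give the exact answer. Put
$$T(r,w)=\left\lceil \tfrac12\max\{2w-3r+2,\ w-r+1\}\right\rceil .$$
Every linear code satisfies $d_{insdel}\le 2T(r,d_r)$ (Theorem 2.1). For any prescribed $k$, $r$ and $d_r$, equality holds for some sufficiently long code over a sufficiently large field (Theorem 3.1). It follows that (1) is valid for all codes precisely when $r\le2$ or $d_r\le r+1$. A binary $[16,5]$ code already violates it.

When the length is taken into account, we prove (Theorem 2.2 and Corollary 2.2) that
$$d_{insdel}\le 2\max\left\{n-r-\sqrt{r^2+(n-d_r)^2},\,0\right\}+6\sqrt{n-d_r}+8 .$$
The main term reaches zero on the curve $d_r=n-\sqrt{n^2-2rn}$, and this curve is a sharp threshold over every finite field. A subcode of dimension $\rho n$ supported on $pn$ positions forces bounded insdel distance if $\rho>p-p^2/2$. It can occur in an asymptotically good code if $\rho<p-p^2/2$ (Theorem 4.1 and Corollary 4.1). The case $p=1$ is the rate threshold $1/2$ of [1], [4]. Inequality (1) would have put the threshold at $\rho=p/2$.

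Several ingredients come from earlier work. Counting the equations imposed by a shift is the method of [1], and the equations we use on intervals are adapted from [3, Theorem 2.1]. Puncturing, random spacing by zeros, and the estimate for matchings in random linear codes come from [4]. The window count in Theorem 2.2 is the Erdős-Turán argument for Sidon sets [6]. The genericity condition in Lemma 3.1 is akin to the higher order MDS property [2], and the induction in Section IV resembles iterative erasure decoding [11].

## II. Main results

A dimension count easily produces two codewords with a long common subsequence. The difficulty is to make them distinct. The next lemma does this by setting up two systems of equations and showing that one of them must work.

**Lemma 2.1.** *Let $D$ be a linear code of dimension $r$, and let $P_1,P_2$ be disjoint sets of positions with $|P_1|+|P_2|=2r-1$. For $a=1,2$ let $\mathcal E_a$ be a system of $|P_a|$ homogeneous linear equations in $(x,y)\in D^2$, such that $x$ vanishes on $P_a$ whenever $(x,x)$ is a solution. Then for some $a$ the system $\mathcal E_a$ has a solution with $x\ne y$ in which $x$ and $y$ coincide on $P_{3-a}$.*

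*Proof.* Let $\rho_a$ be the dimension of the projection of $D$ to $P_a$. We have
$$(r+\rho_1-\rho_2-|P_1|)+(r+\rho_2-\rho_1-|P_2|)=1,$$
so by symmetry we may assume that the first summand is positive. The solutions of $\mathcal E_1$ with $x=y$ on $P_2$ form a space of dimension at least $2r-|P_1|-\rho_2>r-\rho_1$. Solutions of the form $(x,x)$ vanish on $P_1$, so they form a space of dimension at most $r-\rho_1$. ∎

Let $W$ be a set of positions. A *tile* of $W$ is either a nonempty interval of integers contained in $W$, or a pair of elements of $W$ with no element of $W$ between them.

**Lemma 2.2.** *Let $D$ be a linear code of dimension $r$ with support contained in $W$. If $W$ has $b$ disjoint tiles of total size $2r-1$, then*
$$d_{insdel}(D)\le 2\left(|W|-2r+1+\lceil b/2\rceil\right).$$

*Proof.* To an interval tile $[i,j]$ attach the equations $x_i=0$ and $x_{u+1}=y_u$ for $i\le u<j$. To any other tile $\{i<j\}$ attach the equations $x_i=0$ and $y_j=0$, which make $x$ vanish on $[i,j-1]$ and $y$ vanish on $[i+1,j]$. In both cases the number of equations is the size of the tile, and a solution $(x,x)$ vanishes on the tile. Moreover, in any solution the restrictions of $x$ and $y$ to the span $[i,j]$ have a common subsequence of length $j-i$. The spans of different tiles are disjoint.

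Divide the tiles into two groups of at most $\lceil b/2\rceil$ tiles, with unions $P_1$ and $P_2$. Take $a$ and $x\neq y$ from Lemma 2.1. We lose one position in the span of each tile of $P_a$, and we give up the $|W|-2r+1$ positions of $W\setminus(P_1\cup P_2)$. Every remaining position lies in $P_{3-a}$ or outside $W$, and can be matched diagonally. ∎

**Theorem 2.1.** *For every linear $[n,k]_q$ code and every $1\le r\le k$,*
$$d_{insdel}\le 2T(r,d_r).$$

*Proof.* Put $h=d_r-r+1$, and let $D$ be an $r$-dimensional subcode with support $W$ of size $d_r$.

If $h\ge r$, then $|W|\ge 2r-1$. The first $2r-1$ elements of $W$ split into $r-1$ pairs and a singleton. Lemma 2.2 gives $d_{insdel}\le 2(h-r+\lceil r/2\rceil)=2T(r,d_r)$.

If $h<r$, choose an $h$-dimensional subcode of $D$ vanishing on $r-h$ positions of $W$. Its support lies in the other $2h-1$ positions, and this set splits into $h$ tiles of its own. Lemma 2.2 gives $d_{insdel}\le2\lceil h/2\rceil=2T(r,d_r)$. ∎

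**Corollary 2.1.** *Inequality (1) holds if $r\le2$, if $d_r\le r+1$, or if $(2r-1)(n-d_r+1)\le 2d_r$.*

*Proof.* In the first two cases $T(r,d_r)=\max\{d_r-2r+2,1\}$. If $d_r=n$, then (1) is the half-Singleton bound for the subcode. In the remaining case the support is a union of $n-d_r+1\geq 2$ disjoint intervals, some possibly empty. The two longest have total size at least $2r-1$, so Lemma 2.2 applies with $b\le2$. ∎

The cyclic codes of [3, Section IV] satisfy $d_r\ge(q^r-1)(n-d_r)$. Hence either $d_r=n$ or the third condition holds, and the use of (1) for those codes is justified.

The next bound uses the length. It rests on the fact that, however the zero positions are placed, some small shift aligns many of them with each other. Write
$$\Phi_r=n-r-\sqrt{r^2+(n-d_r)^2}.$$

**Theorem 2.2.** *Let $\sigma\ge2$ be an integer. Every linear $[n,k]_q$ code with $d_{insdel}\ge2\sigma$ satisfies*
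$$d_{insdel}\le2\left(\Phi_r+2\sigma+\frac{n-d_r}{\sigma}\right)\qquad(1\le r\le k).$$

*Proof.* Write $d_{insdel}=2t$ and $z=n-d_r$, and note that $t\le d_H\le d_r$. Take an $r$-dimensional subcode with support size $d_r$, and delete $t-\sigma$ of its support positions. The resulting code $D$ has length $m=n-t+\sigma$. Distinct original codewords have no common subsequence longer than $m-\sigma$. Hence $D$ has dimension $r$ and insdel distance at least $2\sigma$. It vanishes on a set $Z$ of $z$ positions.

For $1\le j<\sigma$ let $A_j$ be the number of $i$ with $i,i+j\in Z$. Consider the equations
$$x_i=y_{i+j}\qquad(1\le i\le m-j)$$
in $(x,y)\in D^2$. At least $A_j$ of them hold identically. Every solution has $x=y$, since $j<\sigma$, and is then determined by $x_1,\dots,x_j$. Therefore $2r-(m-j-A_j)\le j$, that is,
$$A_j\le m-2r .$$
In particular $2r\le m\le n$.

Let $N_u=|Z\cap[u,u+\sigma-1]|$ for $2-\sigma\le u\le m$. Then $\sum_u N_u=\sigma z$ and
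$$\sum_u N_u^2=\sigma z+2\sum_{j=1}^{\sigma-1}(\sigma-j)A_j\le\sigma z+\sigma^2(m-2r).$$
Put $\Lambda=m+\sigma+z/\sigma$. The Cauchy-Schwarz inequality gives
$$z^2\le(m+\sigma)(m-2r+z/\sigma)\le\Lambda(\Lambda-2r).\tag{2}$$
Since $\Lambda\ge2r$, we get $\Lambda\ge r+\sqrt{r^2+z^2}$. Substituting $\Lambda=n-t+2\sigma+z/\sigma$ finishes the proof. ∎

**Corollary 2.2.** *Every linear code satisfies $d_{insdel}\le2\max\{\Phi_r,0\}+6\sqrt{n-d_r}+8$. If $0<\varepsilon\le1$, $n\ge12/\varepsilon^2$ and $\Phi_r\le-\varepsilon n$ for some $r$, then $d_{insdel}<4/\varepsilon$.*

*Proof.* For the first claim take $\sigma=\lfloor\sqrt{n-d_r}\rfloor+2$. The claim is clear if $d_{insdel}<2\sigma$, and otherwise it follows from Theorem 2.2. For the second take $\sigma=\lceil2/\varepsilon\rceil$. The right side in Theorem 2.2 is then at most zero, so $d_{insdel}\le2(\sigma-1)$. ∎

For example, take an MDS code of length $0.6n$ and dimension $0.45n$, and insert $0.4n$ zero coordinates anywhere. The direct bound, the half-Singleton bound and Theorem 2.1 all allow a distance linear in $n$. Corollary 2.2 gives $d_{insdel}<80$ for $n\ge4800$.

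**Corollary 2.3.** *In a sequence of linear codes with $d_{insdel}\to\infty$ we have, uniformly in $r$,*
$$d_r\ge n-\sqrt{n^2-2rn}-o(n).$$

*Proof.* Take $\sigma=\min\{d_{insdel}/2,\lfloor\sqrt n\rfloor\}$. Then $2r\le\Lambda\le n+o(n)$ in (2), so $(n-d_r)^2\le n^2-2rn+o(n^2)$. ∎

For subcodes of small dimension and dense support, the coefficient of $r$ in (1) can be nearly recovered.

**Proposition 2.1.** *For $p,\varepsilon\in(0,1)$ there are constants $c>0$ and $S$ such that every linear code with $d_r\ge pn$ and $r\le cn$ satisfies $d_{insdel}\le2d_r-(4-\varepsilon)r+S$.*

*Proof.* Put $L=\lceil2/\varepsilon\rceil$ and $b=\lceil(2r-1)/L\rceil\le r$. By Szemerédi's theorem [13] there is an integer $S_0$ such that every set of density at least $p/(8L)$ in an interval of $S_0$ integers contains a nonconstant $L$-term arithmetic progression. Take $c=p/(4LS_0^2)$, so that $1\le r\le cn$ implies $n\ge S_0$. Let $W$ be the support of an $r$-dimensional subcode, with $|W|=d_r$. It suffices to find distinct codewords agreeing on a matching of loss at most
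$$d_r-2r+1+\lceil b/2\rceil+S_0.\tag{3}$$

If at least half of $W$ lies in maximal intervals of length at least $L$, then $W$ contains at least $pn/(4L)\ge b$ disjoint intervals of length $L$. Lemma 2.2 gives (3).

Otherwise let $\zeta(i)$ be the number of positions outside $W$ that precede $i$. The set $\zeta(W)\subseteq[0,n-1]$ has at least $pn/(2L)$ elements. Cover $[0,n-1]$ by at most $2n/S_0$ disjoint intervals of length $S_0$. In at least $pn/(4LS_0)$ of them, $\zeta(W)$ has density at least $p/(8L)$. So at least $cn\ge b$ of them contain $L$-term progressions in $\zeta(W)$ with a common difference $s<S_0$.

Lift $b$ of these progressions to chains $i_1<i_2<\cdots$ in $W$, and shorten the last chain so that the total size is $2r-1$. Attach to each chain the equations $x_{i_1}=0$ and $x_{i_{\nu+1}}=y_{i_\nu}$. Apply Lemma 2.1, with $P_1$ the union of the first $\lceil b/2\rceil$ chains and $P_2$ the union of the others.

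Let $J$ be the smallest interval containing the resulting set $P_a$. It does not meet $P_{3-a}$. Number the positions outside $W$ from left to right. Pair the $(u+s)$-th of them in $x$ with the $u$-th in $y$ whenever both lie in $J$. Add the pairs $(i_{\nu+1},i_\nu)$ from the chains of $P_a$. No two pairs cross, because $\zeta(i_{\nu+1})=\zeta(i_\nu)+s$. Outside $J$, match diagonally all positions in $P_{3-a}$ or outside $W$. We lose at most $s$ positions outside $W$, one position for each chain of $P_a$, and the positions of $W$ in no chain. This proves (3). ∎

## III. Discussion on tightness

We now show that Theorem 2.1 cannot be improved without using the length or the field size. For two words put
$$\Delta(x,y)=\max\left\{\#\{i:x_i\notin\{0,y_i\}\},\ \#\{i:y_i\notin\{0,x_i\}\}\right\}.$$
Then $2\Delta(x,y)\ge d_H(x,y)$. Suppose that $x$ and $y$ are supported in $W$ and agree on a matching of loss $t$ with $\mu$ off-diagonal pairs in $W\times W$. A position $i$ of $x$ with $x_i\notin\{0,y_i\}$ is either unmatched or belongs to one of these pairs. The same is true for $y$, so
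$$t\ge\Delta(x,y)-\mu.\tag{4}$$

Here is a small counterexample to (1). Place the binary $[7,4,3]$ Hamming code on the positions $W=\{1,3,\dots,13\}$ of a word of length $16$, with zeros elsewhere. Call this code $D$, and let $\mathbf C$ be the $[16,5]$ code spanned by $D$ and the all-one word $\mathbf 1$. Words of $D$ have weight at most $7$, and the other codewords have weight at least $9$. Hence $d_4=7$, and words in different cosets of $D$ cannot agree on a matching of loss one. Such a matching has $\mu=0$, while $\Delta\ge2$ for distinct words of $D$. By (4), distinct words in the same coset cannot agree on it either. Thus $d_{insdel}=4=2T(4,7)$, whereas (1) gives $2$.

For general parameters we need codes on which $\Delta$ is as large as possible.

**Lemma 3.1.** *Let $1\le r\le w$ and $0\le f\le w-r$ be integers, put $h=w-r+1$, and suppose that $q^f(q-1)>2\cdot4^w$. Then there is a linear $[w,r]_q$ code with $d_H\ge h-f$ in which $\Delta(x,y)\ge T(r,w)-f$ for all distinct codewords $x,y$.*

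*Proof.* Choose an $r\times w$ generator matrix uniformly at random. Counting messages up to scalars, the probability that some nonzero message gives a word with at least $r+f$ zeros is at most $2^wq^{-f}/(q-1)$.

For two linearly independent messages, the pairs $(x_i,y_i)$ are independent and uniform. Each satisfies $x_iy_i(x_i-y_i)=0$ with probability at most $3/q$. The probability that this happens in at least $2r+f$ positions for some independent pair is at most
$$\frac{q^{2r}}{q-1}\binom{w}{2r+f}\left(\frac3q\right)^{2r+f}\le\frac{4^wq^{-f}}{q-1}.$$
Fix a matrix for which neither event occurs. It has rank $r$, and $d_H\ge h-f$.

If $x\ne y$ are linearly dependent, then $\Delta(x,y)=d_H(x,y)\ge h-f\ge T(r,w)-f$. If they are independent, let $c$ count the positions where $x_i$ and $y_i$ are nonzero and different. Then $c\ge\max\{h-r-f,0\}$. The two counts defining $\Delta$ add up to $d_H(x,y)+c$, so $2\Delta(x,y)\ge\max\{2h-r,h\}-2f$. Since $\Delta$ is an integer, the claim follows. ∎

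**Theorem 3.1.** *Let $1\le r\le w$, $k\ge r$ and $n\ge(w+1)(3w+2k)$. For every sufficiently large prime power $q$ there is a linear $[n,k]_q$ code with*
$$d_r=w,\qquad d_{insdel}=2T(r,w),$$
*in which any $k-r$ columns of a generator matrix are linearly independent.*

*Proof.* Put $G=3w+2k$ and $h=w-r+1$. Place the code of Lemma 3.1 with $f=0$ on the positions $W=\{G,2G,\dots,wG\}$, with zeros elsewhere, and call the result $D$. The code of the lemma is MDS, so $D$ has support $W$.

We also need an $[n,k-r]_q$ MDS code $E$ such that no pair $(u,v)\ne(0,0)$ of its words agrees on a matching consisting of $2k+1$ off-diagonal pairs. If $k=r$, take $E=0$. Otherwise choose a random generator matrix, and fix two messages, not both zero, and such a matching. If one message is zero, the equations say that the other word vanishes at $2k+1$ given positions. If neither is zero, reveal the columns from left to right. The indices $\max\{i_\nu,j_\nu\}$ are distinct, and each supplies a fresh uniform symbol on one side of its equation. In both cases the words agree with probability $q^{-2k-1}$. There are at most $4^nq^{2k}$ choices in all, so $E$ exists for large $q$.

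Let $\mathbf C=D+E$. A word $x+u$ with $x\in D$ and $0\ne u\in E$ has weight greater than $n-k-w\ge w$. Hence $\mathbf C$ has dimension $k$ and $d_r=w$. The condition on columns is inherited from $E$.

Suppose that distinct words $x+u$ and $y+v$, with $x,y\in D$ and $u,v\in E$, agree on a matching $M$ of loss $t<T(r,w)\le h$. All shifts are smaller than $G$ in absolute value, so $\mu=0$. If $u=v=0$, this contradicts (4).

So assume $(u,v)\ne(0,0)$. At most $2w$ pairs of $M$ have an entry in $W$, and $u,v$ agree on the other pairs. Thus $M$ has at most $2k+2w$ off-diagonal pairs. The set $U=\{i:(i,i)\notin M\}$ therefore has size at most $t+2k+2w<G$. The word $u-v$ vanishes outside $U\cup W$, which has fewer than $n-k$ elements. Hence $u=v$ and $x\ne y$.

The words $x$ and $y$ differ in at least $h$ positions, all in $U\cap W$. Since $|U|<G$, these positions lie in different maximal intervals of $U$. Each maximal interval of $U$ contains an unmatched position of the first word. Otherwise $M$ would give an increasing injection of that interval into itself, which must be the identity. Thus $t\ge h$, a contradiction. Theorem 2.1 now gives equality. ∎

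For $k\ge r+2$ these codes have no zero coordinates and no proportional coordinates. So (1) cannot be rescued by excluding degenerate codes.

**Corollary 3.1.** *Let $1\le r\le w$. Inequality (1) holds at this $r$ for all linear codes with $d_r=w$ if and only if $r\le2$ or $w\le r+1$.*

*Proof.* One direction is Corollary 2.1. For $r\ge3$ and $w\ge r+2$ we have $T(r,w)>\max\{w-2r+2,1\}$, and Theorem 3.1 applies. ∎

The bound can also be approached over a fixed field, with length linear in the support size.

**Theorem 3.2.** *Let $0<\varepsilon<1$, let $q\ge4^{1/\varepsilon}$ be a prime power, and let $G>324/\varepsilon^4$ be an integer. For $1\le r\le(1-\varepsilon)w$ there is a linear $[Gw,r+1]_q$ code containing $\mathbf 1$, with $d_r\le w$ and*
$$d_{insdel}\ge2T(r,w)-4\lceil\varepsilon w\rceil .$$

*Proof.* Put $f=\lceil\varepsilon w\rceil$. Choose independent uniform integers $p_a\in[(a-1)G+1,aG]$, and let $W=\{p_1,\dots,p_w\}$.

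Suppose that a matching of loss at most $w$ has $f$ off-diagonal pairs $(p_{a_\nu},p_{b_\nu})$. Their shifts are the difference of two nondecreasing sequences with values in $[0,w]$. So the number of choices for the indices and the shifts is at most
$$\binom wf^2\binom{w+f}f^2\le(324/\varepsilon^4)^f.$$
Each choice occurs with probability at most $G^{-f}$, because it determines the $f$ distinct variables $p_{\max\{a_\nu,b_\nu\}}$ from earlier ones. We can therefore fix $W$ so that $\mu<f$ for every matching of loss at most $w$.

Place the code of Lemma 3.1 on $W$ to get $D$, and adjoin $\mathbf 1$. By (4), distinct words in the same coset of $D$ need loss at least $T(r,w)-2f$. If words in different cosets agree on a matching, every pair has an entry in $W$. The loss is then at least $(G-2)w\ge T(r,w)$. ∎

## IV. Weight hierarchies of asymptotically good insdel codes

We now show that a single family of codes can approach the curve of Corollary 2.3 for all $r$.

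**Theorem 4.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that, over every finite field, there are arbitrarily long linear $[n,k]_q$ codes containing $\mathbf 1$, with $(\frac12-\varepsilon)n\le k\le\frac n2$, $d_{insdel}\ge2\delta n$, and*
$$d_r\le n-\sqrt{n^2-2rn}+\varepsilon n\qquad(1\le r\le k).$$

*Proof.* We interleave $L$ layers at random, where layer $l$ carries short codes of rate slightly below $l/L$. Suppose that two words agree along a nonzero shift on a long interval. Layer $0$ is zero, and its zeros face enough symbols of layer $1$ to force that layer to vanish. These two layers then force layer $2$ to vanish, and so on.

*The layers.* Fix an integer $L\ge2$ with $\sqrt{6/L}+3/L\le\varepsilon$, and put $\eta=1/(20L^2)$. We will choose a large integer $K$, then a small $\delta$, and finally let $m$ be large. Put
$$N=L^3K,\qquad n=mN,\qquad k_l=(L-1)Kl\quad(0\le l<L).$$
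Note that $\sum_lk_l<N/2$. Divide the positions into $m$ consecutive blocks of length $N$. Independently for each position $i$, choose a uniform label $\lambda_i\in\{0,\dots,L-1\}$ and then a uniform vector $g_i\in\mathbf F_q^{k_{\lambda_i}}$.

A message $\mathbf a$ consists of a vector $a_{B,l}\in\mathbf F_q^{k_l}$ for each block $B$ and each $l$. Write $a_B=(a_{B,l})_l$. The message defines a word by
$$x(\mathbf a)_i=\langle a_{B,\lambda_i},g_i\rangle\qquad(i\in B).$$

*Good blocks.* For a block $B$ and an integer $s$ with $B+s\subseteq[1,n]$, define
$$I(B,s,l)=\begin{cases}\{i\in B:\lambda_i=l\},& s=0,\ 0\le l<L,\\ \{i\in B:\lambda_i=l,\ \lambda_{i+s}<l\},& s\ne0,\ 1\le l<L.\end{cases}$$
Call $(B,s)$ *good* if, for each such $l$, no nonzero affine function on $\mathbf F_q^{k_l}$ vanishes at all $g_i$ with $i\in I(B,s,l)$.

The size of $I(B,s,l)$ has mean at least $k_l+K$. It is a sum of $N$ indicators, each independent of all but at most two others, so its variance is at most $3N$. By Chebyshev's inequality it is below $k_l+K/2$ with probability at most $12L^3/K$. Given labels for which it is at least $k_l+K/2$, some nonzero affine function vanishes with probability at most $q^{1-K/2}$. Fix $K$, independently of $q$, so large that each $(B,s)$ is bad with probability at most $\eta$.

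Let $t=\lfloor\delta n\rfloor$, and let $M$ be a matching of loss $t$. It splits into at most $2t+1$ maximal *segments* $\{(i,i+s):i\in J\}$, where $J$ is an interval. The *tests* of this segment are the pairs $(B,s)$ with $B\subseteq J$ and the pairs $(B,-s)$ with $B\subseteq J+s$. In total $M$ has at most $2m$ tests, and each variable $(\lambda_i,g_i)$ affects at most four of them.

McDiarmid's inequality [12] concerns a function of $n$ independent variables that changes by at most $c$ when one variable is changed. It states that the function exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/(c^2n))$. Hence $M$ has more than $3\eta m$ bad tests with probability at most $\exp(-\eta^2n/(8N^2))$. There are $\binom nt^2$ matchings of loss $t$. For small $\delta$ and large $m$ we can therefore fix the labels and vectors so that:

- every matching of loss $t$ has at most $3\eta m$ bad tests;
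- for every $j$, at most $(1-j/L+1/L)n$ positions have label at least $j$.

The second property comes from the law of large numbers. We also take $\delta$ so small that $t+2(2t+1)(L+1)N\le n/(2L)$ for large $m$.

*Words that agree on a matching.* Suppose that $x(\mathbf a)+\alpha\mathbf 1$ and $x(\mathbf b)+\beta\mathbf 1$ agree on a matching $M$ of loss $t$. We claim that
$$\alpha=\beta,\quad\text{and}\quad a_B\ne b_B\ \text{ for at most }2m/L\text{ blocks }B.\tag{5}$$

Call a pair $(i,i+s)\in M$ *sound* if the block of $i$ lies in the interval $J$ of its segment, the block of $i+s$ lies in $J+s$, and the two corresponding tests are good. Call it *$l$-deep* if $(i',i'+s)$ is a sound pair of $M$ whenever $|i'-i|\le lN$. A pair that is not $L$-deep is among the first or last $(L+1)N$ pairs of its segment, or has its first or second entry within distance $LN$ of the block of a bad test on that side. So the number of $L$-deep pairs is at least
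$$n-t-2(2t+1)(L+1)N-3\eta m(2L+1)N\ge n-n/L.$$

In particular there is a sound pair $(i,i+s)$. Let $B$ be the block of $i$. If $s=0$, then $B$ contains a position of label $0$, which gives $\alpha=\beta$. If $s\ne0$, the affine function $\langle a_{B,1},\cdot\rangle+\alpha-\beta$ vanishes at $g_{i'}$ for every $i'\in I(B,s,1)$. Again $\alpha=\beta$. Thus $x(\mathbf a)$ and $x(\mathbf b)$ agree on $M$.

We next prove the following by induction on $l<L$. If $(i,i+s)$ is $l$-deep with $s\ne0$, $i\in B$ and $i+s\in B'$, then $a_{B,l'}=0$ and $b_{B',l'}=0$ for all $l'\le l$.

For $l=0$ this holds because $k_0=0$. Let $l\ge1$ and $i'\in I(B,s,l)$. The pair $(i',i'+s)$ is $(l-1)$-deep and $\lambda_{i'+s}<l$. By induction $x(\mathbf b)_{i'+s}=0$, and hence $\langle a_{B,l},g_{i'}\rangle=0$. Since $(B,s)$ is good, $a_{B,l}=0$. The same argument with $(B',-s)$ gives $b_{B',l}=0$.

Now suppose that a position $i\in B$ is the first entry of an $L$-deep pair and also the second entry of one. If $(i,i)\in M$, the two words coincide on $B$ and $(B,0)$ is good, so $a_B=b_B$. Otherwise both pairs are off-diagonal, and $a_B=b_B=0$. At most $2n/L$ positions fail to be both kinds of entry. This proves (5).

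*The code.* The number of messages with at most $2m/L$ nonzero blocks is at most $2^mq^{n/L}\le q^{2n/L}$. Imposing $2n/L$ random linear equations therefore excludes all the nonzero ones with positive probability. Let $\mathcal A$ be a solution space with this property, and put
$$\mathbf C=\{x(\mathbf a)+\alpha\mathbf 1:\mathbf a\in\mathcal A,\ \alpha\in\mathbf F_q\}.$$
By (5), words with different parameters $(\mathbf a,\alpha)$ never agree on a matching of loss $t$. So the parametrization is injective and $d_{insdel}\ge2(t+1)>2\delta n$. Also $k\le m\sum_lk_l+1\le n/2$ for large $m$.

For $0\le j<L$, consider the subcode with $\alpha=0$ and $a_{B,l}=0$ for all $B$ and all $l<j$. Its support has size at most $(1-j/L+1/L)n$. Its dimension is at least
$$m\sum_{l\ge j}k_l-\frac{2n}L=\frac n2\left(1-\frac1L\right)\left(1-\frac{j^2}{L^2}-\frac{L-j}{L^2}\right)-\frac{2n}L\ge\frac n2\left(1-\frac{j^2}{L^2}-\frac6L\right).$$
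Taking $j=0$ gives $k\ge(\frac12-\varepsilon)n$.

Given $r\le k$, put $v=\sqrt{1-2r/n}$. If $v<\sqrt{6/L}$, the required bound follows from $d_r\le n$. Otherwise take $j=\lfloor L(v-\sqrt{6/L})\rfloor$. Then $j^2/L^2+6/L\le v^2$, so the subcode has dimension at least $r$. Hence
$$d_r\le\left(1-v+\sqrt{6/L}+2/L\right)n\le(1-v+\varepsilon)n.\qquad∎$$

**Corollary 4.1.** *Fix $0<\rho\le p\le1$ and a finite field. Consider the linear codes of length $n$ having a subcode of dimension at least $\rho n$ supported on at most $pn$ positions. If $\rho>p-p^2/2$, their insdel distances are bounded by a constant depending only on $\rho$ and $p$. If $\rho<p-p^2/2$, they include an asymptotically good family.*

*Proof.* In the first case $1-\rho-\sqrt{\rho^2+(1-p)^2}<0$, and Corollary 2.2 applies. In the second case $\rho<1/2$ and $1-\sqrt{1-2\rho}<p$, so Theorem 4.1 applies with $\varepsilon$ small. ∎

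## V. Conclusion and open problems

The largest insdel distance of a linear code with $r$-th generalized Hamming weight $w$, taken over all lengths and all finite fields, is exactly $2T(r,w)$. Over each fixed field, the lower boundary of the weight hierarchies of asymptotically good linear insdel codes is the curve $d_r/n=1-\sqrt{1-2r/n}$. The following problems remain.

1) What is the largest relative insdel distance over large fields for given $\rho=r/n$ and $p=d_r/n$? We have located the boundary between zero and positive values. We have not determined the positive values in general, and Theorem 2.2 is not claimed to be tight for them.

2) What replaces $T(r,w)$ over a fixed small field, in particular for binary codes?

3) The codes of Theorem 4.1 are obtained by a random choice. Can codes with the same weight hierarchies be constructed explicitly and decoded efficiently?

## References

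[1] K. A. S. Abdel-Ghaffar, H. C. Ferreira and L. Cheng, "Correcting deletions using linear and cyclic codes," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[2] J. Brakensiek, S. Gopi and V. Makam, "Lower bounds for maximally recoverable tensor codes and higher order MDS codes," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[3] H. Chen, "Coordinate-ordering-free upper bounds for linear insertion-deletion codes," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2106.10782.

[4] K. Cheng, V. Guruswami, B. Haeupler and X. Li, "Efficient linear and affine codes for correcting insertions/deletions," *Proc. SODA*, 2021; arXiv:2007.09075.

[5] R. Con, A. Shpilka and I. Tamo, "Reed Solomon codes against adversarial insertions and deletions," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[6] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

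[7] B. Haeupler and A. Shahrasbi, "Synchronization strings: codes for insertions and deletions approaching the Singleton bound," *Proc. STOC*, 2017.

[8] Q. Ji, D. Zheng, H. Chen and X. Wang, "Strict half-Singleton bound, strict direct upper bound for linear insertion-deletion codes and optimal codes," arXiv:2206.00287.

[9] V. I. Levenshtein, "Binary codes capable of correcting deletions, insertions, and reversals," *Soviet Physics Doklady*, vol. 10, 1966.

[10] H. Liu, C. Tang and Z. Zhou, "The insertion-deletion distance of linear codes under random coordinate permutations," arXiv:2611.32240.

[11] M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[12] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[13] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arith.*, vol. 27, 1975.

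[14] N. Verma, C. Hollanti and R. Tajeddine, "Algebraic geometry codes approach the half-Singleton bound with constant field size," arXiv:2609.05017.

[15] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inf. Theory*, vol. 37, 1991.
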